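# A short proof of the learning rate of Gaussian kernels SVMC based on Markov sampling

Claude

*Autonomous unpublished manuscript*

**Keywords:** Gaussian RBF kernels; SVMC; Uniformly ergodic Markov chain (u.e.M.c.); Learning rate; Algorithmic stability

## Abstract

We give an elementary proof of the learning rate of Xu et al. (2014, Theorem 1) for Gaussian kernels support vector machine classification (SVMC) with uniformly ergodic Markov chain (u.e.M.c.) samples. The sample error is bounded by one telescoping sum, with no covering numbers, exponential inequalities or iteration. The result holds for every sample size and initial distribution, loses no $\epsilon$ in the exponent, and reaches $m^{-\alpha/(2\alpha+1)}$ for geometric noise exponent $\alpha$. It also contains Theorem 2 of that paper for mixing exponents $\beta\le1$. For every $\beta>1$ we show that the latter theorem is false as stated, and we show that no algorithm improves on the exponent $\alpha/(2\alpha+1)$.

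## 1. Introduction

Support vector machines (Vapnik, 1998) are a standard method of binary classification, and their theory is well developed for independent and identically distributed (i.i.d.) samples. For Gaussian kernels, Steinwart and Scovel (2007) obtained learning rates under a geometric condition on the noise. Dependent samples have also been studied. Yu (1994) treated empirical processes of mixing sequences by independent blocks. Steinwart, Hush, and Scovel (2009) derived consistency from laws of large numbers. Mohri and Rostamizadeh (2010) extended stability bounds to stationary mixing sequences. Hang, Feng, Steinwart, and Suykens (2016) proved oracle inequalities for processes that obey a Bernstein-type inequality.

Xu et al. (2014) gave learning rates for Gaussian kernels SVMC with u.e.M.c. samples. Their proof passes through a Bernstein inequality for mixing sequences, a uniform bound on relative deviations, covering numbers of the Gaussian space, and an iteration on the norm of the solution. None of these is needed. We fix one sample and delete the samples around it, in order of their distance in time, until none is left. Each step moves the solution by at most $1/(\lambda m)$, and the $k$th step depends only on samples at distance at least $k$ from the fixed one. Summing a geometric series then bounds the sample error.

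Section 2 fixes the notation. Section 3 states the learning rate. Section 4 shows which faster rates are impossible and compares the proof with earlier ones, and Section 5 concludes. The whole proof of the learning rate consists of Appendix A and the first two proofs of Appendix B.

## 2. Preliminaries

We first describe the algorithm and the sampling model.

### 2.1. SVMC algorithm

Let $X\subset\mathbb R^d$ be compact, and let $\psi$ be a distribution on $\mathcal Z=X\times\{-1,1\}$ with marginal $\psi_X$. Fix a version of $\eta(x)=\mathrm{Prob}(y=1|x)$. The misclassification error $\mathcal R(h)=\psi\{h(x)\ne y\}$ is smallest for the Bayes classifier $f_c=\mathrm{sgn}(2\eta-1)$, where $\mathrm{sgn}(0)=1$. We write
$$\mathrm{Exc}(f)=\mathcal R(\mathrm{sgn}(f))-\mathcal R(f_c)=\int_{\{\mathrm{sgn}(f)\ne f_c\}}|2\eta-1|\,d\psi_X .$$

Let $\mathcal H_K^\sigma$ be the reproducing kernel Hilbert space of $K_\sigma(x,x')=\exp(-\sigma^2|x-x'|^2)$ on $X$, and let $\ell(f,z)=(1-yf(x))_+$. Because $K_\sigma(x,x)=1$,
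$$|\ell(f,z)-\ell(g,z)|\le|f(x)-g(x)|\le\|f-g\|_K.\tag{1}$$
Write $\psi(g)=\int g\,d\psi$. For a sample $S=(z_i)_{i=1}^m$, put $\mathcal E(f)=\psi(\ell(f,\cdot))$ and $\mathcal E_m(f)=\frac1m\sum_i\ell(f,z_i)$. For $\lambda>0$, the SVMC solution and its population version are
$$f_{S,\lambda}=\arg\min_{f\in\mathcal H_K^\sigma}\{\mathcal E_m(f)+\lambda\|f\|_K^2\},\qquad f_\lambda=\arg\min_{f\in\mathcal H_K^\sigma}\{\mathcal E(f)+\lambda\|f\|_K^2\}.$$

### 2.2. Uniformly ergodic Markov chains

For probability measures, let $\|\nu_1-\nu_2\|_{TV}=\sup_A|\nu_1(A)-\nu_2(A)|$. Then
$$|\nu_1(G)-\nu_2(G)|\le2\|G\|_\infty\|\nu_1-\nu_2\|_{TV}.\tag{2}$$

**Definition 1.** A Markov chain on $\mathcal Z$ with $n$-step transition probabilities $P^n$ and stationary distribution $\psi$ is *uniformly ergodic* if there are $\gamma<\infty$ and $0<\rho<1$ with
$$\|P^n(\cdot|z)-\psi\|_{TV}\le\gamma\rho^n\qquad\text{for all }z\in\mathcal Z,\ n\ge1.$$

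We take $\gamma\ge1$, so that $n=0$ is included, and set $T=\gamma/(1-\rho)$. The law of $z_1$ is arbitrary. The law of $z_i$ is then within $\gamma\rho^{i-1}$ of $\psi$.

## 3. Estimating learning rates

We begin with two known facts, due to Zhang (2004) and to Steinwart and Scovel (2007) respectively. Both are proved in Appendix A. Let $\bar f=\max\{-1,\min\{1,f\}\}$.

**Lemma 1.** *Every measurable $f$ satisfies $\mathrm{Exc}(f)\le\mathcal E(\bar f)-\mathcal E(f_c)\le\mathcal E(f)-\mathcal E(f_c)$.*

**Definition 2** (Steinwart & Scovel, 2007). Let $X_1,X_{-1},X_0$ be the sets on which $2\eta-1$ is positive, negative and zero. Put $\tau_x=\mathrm{dist}(x,X\setminus X_{\pm1})$ for $x\in X_{\pm1}$, and $\tau_x=0$ on $X_0$. The distribution $\psi$ has *geometric noise exponent* $\alpha\in(0,\infty)$ if, for some $C_0$,
$$\int_X|2\eta(x)-1|\,e^{-\tau_x^2/t}\,\psi_X(dx)\le C_0t^{\alpha d/2}\qquad\text{for all }t>0.$$

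**Lemma 2.** *Let $\psi$ have geometric noise exponent $\alpha$. There is $C_1=C_1(X,d,\alpha,C_0)$ such that for each $\sigma>0$ some $h_\sigma\in\mathcal H_K^\sigma$ satisfies*
$$|h_\sigma|\le1,\qquad\|h_\sigma\|_K^2\le C_1\sigma^d,\qquad\mathcal E(h_\sigma)-\mathcal E(f_c)\le C_1\sigma^{-\alpha d}.$$

Lemma 2 controls the approximation error $D(\lambda)=\mathcal E(f_\lambda)-\mathcal E(f_c)+\lambda\|f_\lambda\|_K^2$. The next result controls the sample error.

**Proposition 1.** *Let $S$ be a u.e.M.c. sample. For all $m\ge1$, $\lambda,\sigma>0$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$\mathcal E(f_{S,\lambda})-\mathcal E(f_c)+\lambda\|f_{S,\lambda}\|_K^2\le D(\lambda)+\frac{14\,T}{\delta\lambda m}.$$

Balancing the two terms gives the learning rate.

**Theorem 1.** *Let $S$ be a u.e.M.c. sample, and let $\psi$ have geometric noise exponent $\alpha$. For $0<s\le1/(2\alpha+1)$ take*
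$$\lambda=m^{-(\alpha+1)s},\qquad\sigma=\lambda^{-1/((\alpha+1)d)}=m^{s/d}.\tag{3}$$
*Then for all $m\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$\mathcal R(\mathrm{sgn}(f_{S,\lambda}))-\mathcal R(f_c)\le\Big(2C_1+\frac{14\,T}{\delta}\Big)m^{-\alpha s}.$$

Both results are proved in Appendix B. We now match Theorem 1 with the statements of Xu et al. (2014). There $X$ is the unit ball, and the noise condition and the relation between $\sigma$ and $\lambda$ in (3) enter through their Lemma 2. For $0<p<1$ put
$$s_p=\frac{d}{2+(1+p)(2\alpha+1)d}<\frac1{2\alpha+1}.$$
Both of their theorems use (3) with $s=s_p$. Given $\epsilon$ and $\delta$, they assert $\mathrm{Exc}(f_{S,\lambda})\le\widehat Cm^{-\theta}$ with confidence $1-\delta$, for $m$ above a threshold and with $\widehat C$ independent of $m$.

Their Theorem 1 has $\theta=\alpha s_p-\epsilon$. It is therefore contained in the case $s=s_p$ of our Theorem 1, which needs neither the $\epsilon$ nor the threshold.

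Their Theorem 2 assumes strong mixing coefficients of order $\exp(-ck^\beta)$ and has
$$\theta=\min\Big\{\alpha,\ \frac{2\beta}{\beta+1}\,\alpha s_p-\epsilon\Big\}.\tag{4}$$
For $\beta\le1$ this is less than $\alpha s_p$, so that case follows too. It includes $\beta=1$, the value that uniform ergodicity guarantees. The case $\beta>1$ is disproved in Section 4.

**Remark 1.** These statements allow $\widehat C$ to depend on $\delta$, and our constant grows like $1/\delta$. If very small $\delta$ is of interest, standard concentration tools give the following supplement. Theorem 1 does not rely on it.

**Proposition 2.** *In Theorem 1 let $s<1/(2\alpha+1)$. There is $C$, independent of $m$ and $\delta$, such that with probability at least $1-\delta$,*
$$\mathrm{Exc}(f_{S,\lambda})\le C\Big(m^{-\alpha s}+\sqrt{\ln(2/\delta)/m}\Big).$$

## 4. Lower bounds and discussions

### 4.1. Lower bounds

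In this subsection $X$ is the closed unit ball and the samples are i.i.d. Such samples form a u.e.M.c. and satisfy the mixing assumption for every $\beta$. The proofs are in Appendix B.

**Theorem 2.** *Let $d\ge1$, $\alpha>0$ and $0<s\le1/(2\alpha+1)$, and take $\lambda,\sigma$ from (3). There are a distribution with geometric noise exponent $\alpha$ and a sequence of sample sizes $m\to\infty$ along which*
$$\mathrm{Prob}\Big\{\mathrm{Exc}(f_{S,\lambda})\ge\frac{m^{-\alpha s}}{4(\ln m)^{d+1}}\Big\}\to1.$$

For $\beta>1$ and small $\epsilon$, the exponent (4) exceeds $\alpha s_p$. Hence Theorem 2 of Xu et al. (2014) is false as stated for every $\beta>1$. One may ask whether another choice of $\lambda$ and $\sigma$ would repair it.

**Theorem 3.** *Let $\theta>\alpha/(2\alpha+1)$. For every learning algorithm $S\mapsto f_S$ there is a distribution with geometric noise exponent $\alpha$ such that*
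$$\limsup_{m\to\infty}\mathrm{Prob}\{\mathrm{Exc}(f_S)>m^{-\theta}\}\ge1/15.$$

A constant factor can be absorbed by decreasing $\theta$ slightly. Thus, when $\lambda$ and $\sigma$ are free, a rate $m^{-\theta}$ with $\theta>0$ can be guaranteed exactly when $\theta\le\alpha/(2\alpha+1)$. In that range Theorem 1 supplies it with $s=\theta/\alpha$. In particular, rates near $m^{-1}$ require a further hypothesis.

### 4.2. Discussions and comparisons

The lower bounds correspond to two gaps in the argument for (4). First, the prescribed $\lambda$ leaves an approximation term of order $m^{-\alpha s_p}$, however fast the chain mixes. Second, the proof of Proposition 1 in Xu et al. (2014) bounds $\mathrm E(g^2)$ by a multiple of $\mathrm E(g)$ for an excess hinge loss $g$. Since $g$ takes both signs, this does not follow from boundedness. Steinwart and Scovel (2007) obtain rates beyond $m^{-1/2}$ by assuming Tsybakov's noise condition as well. Without it, their i.i.d. rate is $m^{-\alpha/(2\alpha+1)+\epsilon}$, proved by local Rademacher averages.

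Our proof builds on the following ideas. Lemma 3 below is the stability estimate of Bousquet and Elisseeff (2002). For i.i.d. samples, expected errors of order $1/(\lambda m)$ appear there and in Zhang (2003). Shalev-Shwartz, Shamir, Srebro, and Sridharan (2009) combined such a bound with Markov's inequality, as we do. Sharp tails for independent data need a much longer argument (Nguyen-Cung & Nguyen, 2026).

The closest work is Mohri and Rostamizadeh (2010), who delete one window around a sample to bound the expected generalization gap. Their estimate uses stationarity, a bound on the loss and Yu's block lemma. The window length must then be tuned, which costs a factor $\ln m$ under geometric mixing.

Our change is to telescope over all windows, down to the empty sample. The mixing coefficient then multiplies an increment of size $1/(\lambda m)$ instead of the whole loss. This removes the tuning, the logarithm and the bound on the loss, and it handles any initial distribution. Expansions over nested windows are familiar from central limit theorems for mixing sequences (Tikhomirov, 1980). We do not know of an earlier use of them in this problem.

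## 5. Conclusions

The learning rate of Gaussian kernels SVMC with u.e.M.c. samples follows from strong convexity, a geometric series and Gaussian smoothing of the Bayes classifier. The argument proves Theorem 1 of Xu et al. (2014) in full, proves their Theorem 2 for exactly those $\beta$ for which it is true, and reaches the best possible exponent. Proposition 1 uses little beyond convexity and the Lipschitz property (1), so other kernels and losses are natural further applications.

## Appendix A. Main tools

**Proof of Lemma 1.** We have $\ell(\bar f,z)=1-y\bar f(x)\le\ell(f,z)$, which gives the second inequality. Averaging over $y$ gives
$$\mathcal E(\bar f)-\mathcal E(f_c)=\int_X|2\eta-1|\,(1-f_c\bar f)\,d\psi_X.\tag{5}$$
The factor $1-f_c\bar f$ is nonnegative, and it is at least $1$ where $\mathrm{sgn}(f)\ne f_c$. ∎

**Proof of Lemma 2.** As in Steinwart and Scovel (2007), we smooth an extension of $f_c$. Let $X^+=\{u\in\mathbb R^d:\mathrm{dist}(u,X)\le1\}$. On $X^+$ set $g(u)=1$ if $\mathrm{dist}(u,X_1)\le\mathrm{dist}(u,X_{-1})$, and $g(u)=-1$ otherwise, with $\mathrm{dist}(u,\emptyset)=\infty$. Outside $X^+$ set $g=0$. With $W$ standard normal in $\mathbb R^d$, define
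$$h_\sigma(x)=\mathrm E\,g\big(x+W/(2\sigma)\big)\in[-1,1].$$

The functions $\Phi_x(u)=(4\sigma^2/\pi)^{d/4}e^{-2\sigma^2|u-x|^2}$ satisfy $\langle\Phi_x,\Phi_{x'}\rangle_{L^2}=K_\sigma(x,x')$. So $\Phi_x\mapsto K_\sigma(x,\cdot)$ extends to an isometry from their closed span onto $\mathcal H_K^\sigma$. Since $h_\sigma(x)=(\sigma^2/\pi)^{d/4}\langle g,\Phi_x\rangle_{L^2}$, projecting $g$ on this span shows that $h_\sigma\in\mathcal H_K^\sigma$ and $\|h_\sigma\|_K^2\le\pi^{-d/2}\sigma^d\,\mathrm{vol}(X^+)$.

If $x\in X_{\pm1}$ and $|u-x|<\min\{\tau_x/2,1\}$, then $g(u)=f_c(x)$ by the triangle inequality. Using $\mathrm Ee^{|W|^2/4}=2^{d/2}$, we get
$$1-f_c(x)h_\sigma(x)\le2\,\mathrm{Prob}\{|W|\ge\sigma\min\{\tau_x,2\}\}\le2^{1+d/2}\big(e^{-\sigma^2\tau_x^2/4}+e^{-\sigma^2}\big).$$
Insert this in (5), apply Definition 2 with $t=4/\sigma^2$, and note that $\sigma^{\alpha d}e^{-\sigma^2}$ is bounded. ∎

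For $I\subset\{1,\dots,m\}$, let $f_I$ be the minimizer over $\mathcal H_K^\sigma$ of
$$F_I(f)=\frac1m\sum_{j\in I}\ell(f,z_j)+\lambda\|f\|_K^2.$$

**Lemma 3.** *If $J\subset I$ and $|I\setminus J|\le2$, then $\|f_I-f_J\|_K\le1/(\lambda m)$.*

**Proof.** Since $F_I-\lambda\|\cdot\|_K^2$ is convex and $f_I$ minimizes $F_I$, we have $F_I(f_J)-F_I(f_I)\ge\lambda\|f_I-f_J\|_K^2$. Add the same inequality with $I$ and $J$ exchanged, and use (1):
$$2\lambda\|f_I-f_J\|_K^2\le\frac1m\sum_{j\in I\setminus J}\big[\ell(f_J,z_j)-\ell(f_I,z_j)\big]\le\frac2m\|f_I-f_J\|_K.\qquad∎$$

**Lemma 4.** *Let $1\le i\le m$ and $k\ge0$. Let $g$ be a random function on $\mathcal Z$ that is determined measurably by $(z_j)_{|j-i|\ge k}$ and satisfies $|g|\le b$ for a constant $b$. Then*
$$\mathrm E[\psi(g)-g(z_i)]\le4b\gamma\,(2\rho^k+\rho^{i-1}).$$

**Proof.** The variable $\psi(g)-g(z_i)$ is bounded by $2b$ in absolute value, which settles $k=0$. For $k\ge1$ let $U=(z_j)_{j\le i-k}$ and $V=(z_j)_{i+k\le j\le m}$. Either may be empty.

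Given $U$, the law of $z_i$ is within $\gamma\rho^k$ of $\psi$ in total variation, or within $\gamma\rho^{i-1}$ if $U$ is empty. Given $(U,z_i)$, the block $V$ is a run of the chain started from $P^k(\cdot|z_i)$. Its law is therefore within $\gamma\rho^k$ of the law $Q$ of a run started from $\psi$.

By the triangle inequality, the law of $(U,z_i,V)$ is within $\gamma(2\rho^k+\rho^{i-1})$ of $\mathrm{Law}(U)\otimes\psi\otimes Q$. Under this product, $z_i$ has law $\psi$ and is independent of $g$, so $\psi(g)-g(z_i)$ has mean zero. Now apply (2). ∎

## Appendix B. Proofs of main results

**Proof of Proposition 1.** Let
$$\Delta=\mathcal E(f_{S,\lambda})+\lambda\|f_{S,\lambda}\|_K^2-\mathcal E(f_\lambda)-\lambda\|f_\lambda\|_K^2.$$
The left side of the asserted inequality equals $D(\lambda)+\Delta$. The minimizing properties of $f_\lambda$ and $f_{S,\lambda}$ give
$$0\le\Delta\le\{\mathcal E(f_{S,\lambda})-\mathcal E_m(f_{S,\lambda})\}+\{\mathcal E_m(f_\lambda)-\mathcal E(f_\lambda)\}.\tag{6}$$
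By Markov's inequality it suffices to show $\mathrm E\Delta\le14T/(\lambda m)$.

*Step 1: the first term of (6).* Let $I(i,k)=\{1\le j\le m:|j-i|\ge k\}$ and
$$g_{i,k}=\ell(f_{I(i,k)},\cdot)-\ell(f_{I(i,k+1)},\cdot).$$
This function is determined by $(z_j)_{|j-i|\ge k}$, and $|g_{i,k}|\le1/(\lambda m)$ by (1) and Lemma 3. Since $f_{I(i,0)}=f_{S,\lambda}$ and $f_{I(i,m)}=f_\emptyset=0$, for every $i$ we have
$$\ell(f_{S,\lambda},\cdot)=1+\sum_{k=0}^{m-1}g_{i,k}.$$
Lemma 4 now yields
$$\begin{aligned}\mathrm E[\mathcal E(f_{S,\lambda})-\mathcal E_m(f_{S,\lambda})]&=\frac1m\sum_{i=1}^m\sum_{k=0}^{m-1}\mathrm E[\psi(g_{i,k})-g_{i,k}(z_i)]\\&\le\frac{4\gamma}{\lambda m^2}\sum_{i=1}^m\sum_{k=0}^{m-1}(2\rho^k+\rho^{i-1})\le\frac{12\,T}{\lambda m}.\end{aligned}$$

*Step 2: the second term of (6).* We have $\lambda\|f_\lambda\|_K^2\le\mathcal E(0)-\mathcal E(f_\lambda)\le\|f_\lambda\|_K$, and hence $|\ell(f_\lambda,\cdot)-1|\le\|f_\lambda\|_K\le1/\lambda$. As $f_\lambda$ is not random, (2) gives
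$$\mathrm E[\mathcal E_m(f_\lambda)-\mathcal E(f_\lambda)]\le\frac1m\sum_{i=1}^m\frac{2\gamma\rho^{i-1}}\lambda\le\frac{2T}{\lambda m}.\qquad∎$$

**Proof of Theorem 1.** Comparing $f_\lambda$ with $h_\sigma$ gives $D(\lambda)\le C_1(\lambda\sigma^d+\sigma^{-\alpha d})=2C_1m^{-\alpha s}$. Since $(2\alpha+1)s\le1$, we also have $1/(\lambda m)=m^{(\alpha+1)s-1}\le m^{-\alpha s}$. Apply Lemma 1 and Proposition 1. ∎

This completes the proof of the learning rate. The remaining proofs concern the supplement and the lower bounds.

**Proof of Proposition 2.** We combine blocking (Yu, 1994; Mohri & Rostamizadeh, 2009) with a penalized Rademacher average (cf. Liang, Rakhlin, & Sridharan, 2015). Two published inequalities are used.

(a) *Contraction* (Meir & Zhang, 2003). For independent uniform signs $\varepsilon_i$, 1-Lipschitz functions $\phi_i$ and any functional $A$,
$$\mathrm E\sup_f\Big\{A(f)+\sum_i\varepsilon_i\phi_i(f(x_i))\Big\}\le\mathrm E\sup_f\Big\{A(f)+\sum_i\varepsilon_if(x_i)\Big\}.$$

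(b) *Bounded differences* (Paulin, 2015). There is $T'=T'(\gamma,\rho)$ with the following property. If $G(z_1,\dots,z_m)$ changes by at most $c$ when one argument changes, then a u.e.M.c. sample satisfies $\mathrm{Prob}\{|G-\mathrm EG|\ge t\}\le2\exp(-2t^2/(T'mc^2))$ for all $t>0$.

Put $q_f(z)=\ell(\bar f,z)-\ell(h_\sigma,z)\in[-2,2]$ and
$$G_I=\sup_{f\in\mathcal H_K^\sigma}\sum_{i\in I}\big[\psi(q_f)-q_f(z_i)-\lambda\|f\|_K^2\big],\qquad G=G_{\{1,\dots,m\}}.$$
Then $|G_I|\le4|I|$. For $f=f_{S,\lambda}$ we have $\frac1m\sum_iq_f(z_i)+\lambda\|f\|_K^2\le\lambda\|h_\sigma\|_K^2$. So Lemmas 1 and 2 give
$$\mathrm{Exc}(f_{S,\lambda})\le2C_1m^{-\alpha s}+G/m.$$

If $|I|=n\ge1$ and $(z_i)_{i\in I}$ has law $\psi^n$, then symmetrization and (a) give
$$\mathrm EG_I\le\mathrm E\sup_f\Big\{2\sum_{i\in I}\varepsilon_if(x_i)-\lambda n\|f\|_K^2\Big\}=\frac{\mathrm E\|\sum_{i\in I}\varepsilon_iK_\sigma(x_i,\cdot)\|_K^2}{\lambda n}=\frac1\lambda.$$

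Let $k=O(\ln2m)$ be the least positive integer with $\gamma\rho^k\le m^{-2}$. Set aside the indices $i\le k$ and split the others into residue classes modulo $k$. The samples in a class of size $n$ have law within $n/m^2$ of $\psi^n$. Since $G$ is at most the sum of the $G_I$ over any partition, (2) gives $\mathrm EG\le4k+k/\lambda+8$. Hence $\mathrm EG/m=O(m^{-\alpha s})$, because $(2\alpha+1)s<1$. Finally apply (b) to $G$ with $c=4$. ∎

For the lower bounds we use the following criterion (Steinwart & Scovel, 2007, Example 2.4). Since $u^{\alpha d/2}e^{-u}$ is bounded for $u>0$, Definition 2 holds whenever
$$\int_X|2\eta(x)-1|\,\tau_x^{-\alpha d}\,\psi_X(dx)<\infty.\tag{7}$$

**Proof of Theorem 2.** *Step 1: the distribution.* Fix disjoint open balls $B_0,B_1,\dots\subset X$. For a sample size $m_k\ge3$, let $\lambda_k,\sigma_k$ be given by (3), and put $L_k=\ln m_k$ and $N_k=\lceil\sigma_k^d/L_k^{d+1}\rceil$.

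For small $r$, a fixed ball contains at least a constant times $r^{-d}$ disjoint balls of radius $r$. We can therefore choose $m_1<m_2<\cdots$ so large that $N_k\sigma_k^{-d}\le2^{-k-1}$ and $B_k$ contains $N_k$ disjoint open balls of radius $2L_k/\sigma_k$. Call these the cells of level $k$.

In each such cell let $u$ be the center and $v$ a point with $|u-v|=1/\sigma_k$. Give mass $\lambda_k$ to $(u,1)$ and mass $\lambda_k/4$ to $(v,-1)$. Since $\lambda_k=\sigma_k^{-(\alpha+1)d}\le\sigma_k^{-d}$, these masses sum to at most $5/8$. Put the remaining mass at the center of $B_0$, with label $1$.

Let $\eta=0$ on the open ball of radius $1/(2\sigma_k)$ around each $v$ of level $k$, and $\eta=1$ elsewhere. Then $\mathcal R(f_c)=0$ and $\tau_u,\tau_v\ge1/(2\sigma_k)$. Level $k$ contributes at most $\frac54\,2^{\alpha d}N_k\sigma_k^{-d}$ to the integral in (7), and the center of $B_0$ contributes a finite amount. So (7) holds.

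*Step 2: the solution.* Take $m=m_k$ and drop the index $k$. There are $2N\le2m$ atoms of level $k$, and $m\lambda\ge m^{\alpha s}$. By the binomial Chernoff bound, each has empirical frequency between $0.9$ and $1.1$ times its mass, outside one event of probability at most $4me^{-m\lambda/1200}\to0$. We work outside this event.

The subgradient condition for the minimizer reads
$$f_{S,\lambda}=\frac1{2\lambda m}\sum_{i=1}^ma_iy_iK_\sigma(x_i,\cdot),\qquad0\le a_i\le1,$$
with $a_i=1$ whenever $y_if_{S,\lambda}(x_i)<1$.

Fix a cell of level $k$. Samples outside it lie at distance at least $L/\sigma$ from $u$ and $v$. Their total contribution at either point is at most $e^{-L^2}/(2\lambda)=o(1)$ in absolute value, uniformly over the cells. Thus $f_{S,\lambda}(u)\le0.55+o(1)<1$ for large $k$, so $a_i=1$ whenever $x_i=u$. Consequently
$$f_{S,\lambda}(v)\ge\frac12\Big(\frac{0.9}e-\frac{1.1}4\Big)-o(1)>0.$$
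All $N$ points $v$ of level $k$ are misclassified, and $\mathrm{Exc}(f_{S,\lambda})\ge N\lambda/4\ge m^{-\alpha s}/(4L^{d+1})$. ∎

**Proof of Theorem 3.** We use the hypercube method of Assouad (1983), with infinitely many coordinates so that a single distribution results (cf. Antos & Lugosi, 1998).

*Step 1: the distributions.* Choose $a>1$ so close to $1$ that
$$\theta'=\frac{a(\alpha+1)-1}{a(2\alpha+1)}<\theta.$$
For $j\ge1$ let $w_j=j^{-a}/\sum_{i\ge1}i^{-a}$, $r_j=w_j^{1/d}/2$ and $b_j=w_j^\alpha/2$. Pick $u_j\in X$ successively outside the open balls $B(u_i,2r_i)$, $i<j$. This is possible because their volumes sum to less than $\mathrm{vol}(X)$. As $r_j$ decreases, the balls $B(u_j,r_j)$ are disjoint.

For $\omega\in\{-1,1\}^{\mathbb N}$, let $\psi_\omega$ have marginal mass $w_j$ at $u_j$, with $\eta=(1+\omega_jb_j)/2$ on $X\cap B(u_j,r_j)$ and $\eta=1/2$ elsewhere. The integral in (7) is at most $\sum_jw_jb_jr_j^{-\alpha d}=2^{\alpha d-1}$.

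*Step 2: undetectable signs.* Let $J=\lceil m^{1/(a(2\alpha+1))}\rceil$ and $j>J$, so that $mw_jb_j^2\le1/4$. Let $Q,Q'$ be the laws of $S$ under two sign sequences that differ only at $j$. Then
$$\sum_S\sqrt{Q(S)Q'(S)}=\Big(1-w_j+w_j\sqrt{1-b_j^2}\Big)^m\ge1-mw_jb_j^2\ge\frac34.$$
By the Cauchy–Schwarz inequality, $\sum_S\min\{Q(S),Q'(S)\}\ge\frac12(\frac34)^2>\frac14$. Hence, if the signs $\omega_j$ are drawn independently and uniformly, $\mathrm{sgn}f_S(u_j)\ne\omega_j$ with probability at least $1/8$.

Let $M\in[0,1]$ be the fraction of indices $j\in(J,2J]$ at which this error occurs. From $\mathrm EM\ge1/8$ we get $\mathrm{Prob}\{M\ge1/16\}\ge1/15$. On this event
$$\mathrm{Exc}(f_S)\ge\frac J{16}\,w_{2J}b_{2J}\ge c\,m^{-\theta'},$$
with $c=c(a,\alpha)>0$. So for all large $m$, the average over $\omega$ of $\psi_\omega^m\{\mathrm{Exc}(f_S)>m^{-\theta}\}$ is at least $1/15$. By the reverse Fatou lemma, the upper limit of this probability is at least $1/15$ for some $\omega$. ∎
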